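# Sharp constraint bounds for the SDP relaxation of quadratic third-order tensor programs with slice constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In a quadratic third-order tensor program over $\mathbb R^{n_1\times n_2\times n_3}$, each constraint is a sum over the $n_3$ slices of the variable. Yang, Yang and Zhao proved, under solvability assumptions, that the semidefinite programming (SDP) relaxation is tight for at most $n_2$ constraints. Besides $m$ constraints of this kind, we allow $k$ quadratic matrix constraints, the same for all slices, which every slice must satisfy separately. We prove that the relaxation is tight for every instance in which it attains its minimum if and only if either
$$k\le n_2-1\quad\text{and}\quad k+m\le\binom{n_2n_3+2}{2}-\binom{n_2+1}{2}-1,$$
or $(k,m)=(n_2,0)$. For every other pair $(k,m)$ we construct a counterexample with strictly convex, strictly feasible constraints. The proof rests on a new geometric theorem: every linear image of the rotation group $SO(n)$ in $\mathbb R^{n-1}$ is star-shaped about the origin. This is best possible and answers a question of Lau, Ng and Tsing, whose bound on the dimension of the image was $1+\log_2 n$.

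**Keywords** quadratic third-order tensor programming, slice constraints, SDP relaxation, rotation group, star-shaped set

**MSC:** 15A60, 15A69, 90C20, 90C22, 90C26

## 1. Introduction

A third-order tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ is a stack of matrices $X^1,\dots,X^{n_3}\in\mathbb R^{n_1\times n_2}$, called its slices. A quadratic condition can be imposed on the slices on average, or on each of them. For instance, if $X^l$ is the signal block sent by an antenna array in time slot $l$, then a limit on mean interference is of the first kind and a power limit per slot is of the second.

A *quadratic matrix* (QM) function on $\mathbb R^{n_1\times n_2}$ has the form
$$\varphi(X)=\operatorname{Tr}(X^TAX)+2\operatorname{Tr}(B^TX)+c,\qquad A=A^T.$$
Given QM functions $\varphi_0,\dots,\varphi_m$ and $g_1,\dots,g_k$, none assumed convex, we study the problem
$$
\begin{aligned}
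\text{(P)}\qquad \min\quad&\frac1{n_3}\sum_{l=1}^{n_3}\varphi_0(X^l)\\
\text{s.t.}\quad&\frac1{n_3}\sum_{l=1}^{n_3}\varphi_p(X^l)\le0,&&p=1,\dots,m,\\
&g_j(X^l)\le0,&&j=1,\dots,k,\quad l=1,\dots,n_3 .
\end{aligned}
$$
We call the $\varphi_p$ with $p\ge1$ *coupling constraints* and the $g_j$ *slice constraints*. There are $m+kn_3$ inequalities in all. For $k=0$, problem (P) is, up to scaling, the quadratic third-order tensor programming (QTTP) problem of Yang, Yang and Zhao [13]. Slice constraints already appear in their analysis, because their homogenization places the same system of equations on every slice.

Beck [2] proved that the SDP relaxation of a QM program with $n_2$ columns is tight for at most $n_2$ constraints, and Theorem 2.1 of [13] gives the same bound for QTTP. For (P), Beck's theorem yields tightness when $k+m\le n_2$, since all slices may be taken equal. Combining it with the recent theorem of Kojima, Kim and Arima [6] on separable problems gives the same range. When $k=0$, one can do much better by unfolding the tensor into a matrix with $n_2n_3$ columns. The relaxation of Beck, Drori and Teboulle [3] then applies, and it is tight for $m\le\tau$, where
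$$\tau=\binom{n_2n_3+2}{2}-\binom{n_2+1}{2}-1 .$$
This reduction does not cover slice constraints, which in general are not QM functions of the unfolded matrix.

We determine how far these bounds can be improved. The relaxation of (P) is tight for all data for which it has an optimal solution if and only if
$$\big(k\le n_2-1\ \text{ and }\ k+m\le\tau\big)\qquad\text{or}\qquad\big(k=n_2\ \text{ and }\ m=0\big).\tag{1.1}$$
The transition at $k=n_2$ is abrupt. Take $n_2=n_3=10$. With nine slice constraints, $5086$ coupling constraints are allowed, whereas the bound $k+m\le n_2$ allows one. With ten slice constraints, a single coupling constraint can create a gap.

The proof leads to a question about rotations. Lau, Ng and Tsing [7] showed that every linear image of $SO(n)$ in $\mathbb R^\ell$ is star-shaped about the origin if $\ell=2$ and $n\ge3$, or if $\ell\ge3$ and $n\ge2^{\ell-1}$. Their Problem 1 asks for the smallest such $n$ when $\ell\ge4$. We show that it is $\ell+1$.

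Section 2 proves this geometric theorem. Section 3 deduces tightness under (1.1), and Section 4 gives counterexamples in all other cases. Section 5 shows that the same threshold for $k$ governs the sign-structured problems of [13], for which $m$ is unrestricted.

We write $r=n_2$ and $q=n_3$ from now on. For matrices, $A\bullet B=\operatorname{Tr}(A^TB)$, $\|\cdot\|$ is the Frobenius norm, $\oplus$ is the block diagonal sum, and $A\succeq0$ means that $A$ is symmetric positive semidefinite. The standard unit vectors are $e_i$. A set $K$ is *star-shaped about the origin* if $tK\subseteq K$ for all $t\in[0,1]$. A problem is *solvable* if it has an optimal solution, and $v_{\min}(\cdot)$ denotes its optimal value.

## 2. Linear images of the rotation group

We examine a point of the image that is nearest to a point outside it. Two general ideas are borrowed: comparing the index of a Hessian with the number of equations, as in [1, Chapter 20], and deducing invariance of a set from its nearest points, as in Bony [4].

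The required index bound is a version for pairs of the Manickam–Miklós problem on partial sums [8]. We include a proof because we need the exceptional cases.

**Lemma 2.1**

Let $n\ge2$, and let $b_1\ge\dots\ge b_n$ have positive sum. If at most $n-2$ pairs $i<j$ satisfy $b_i+b_j>0$, then $n\in\{3,5\}$ and $b_{(n+1)/2}>0$.

*Proof.* Since $\sum_d(b_d+b_{n+1-d})>0$, there is $d\le(n+1)/2$ with $b_d+b_{n+1-d}>0$. Every pair with $i\le d$ and $i<j\le n+1-d$ then has positive sum. The number of these pairs is
$$\sum_{i=1}^d(n+1-d-i)=n-1+\frac{(d-1)(2n-2-3d)}2 .$$
The hypothesis forces $d\ge2$ and $3d>2n-2$. Together with $d\le(n+1)/2$, this leaves only $(n,d)=(3,2)$ and $(5,3)$. In both cases $n+1-d=d$, so $b_d>0$. $\square$

**Proposition 2.1**

Let $n\ge2$, let $L:\mathbb R^{n\times n}\to\mathbb R^{n-1}$ be linear, and put $K=L(SO(n))$. If $z\notin K$ and $x$ is a point of $K$ nearest to $z$, then $(x-z)^Tx\le0$.

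*Proof.* Put $y=x-z\ne0$, and suppose that $y^Tx>0$. Choose $Q_0\in SO(n)$ with $L(Q_0)=x$. Replacing $L(Z)$ by $L(Q_0Z)$, we may assume $L(I)=x$. Define $B$ by $B\bullet Z=y^TL(Z)$, so that $\operatorname{Tr}B>0$. Since $x$ is nearest to $z$,
$$2B\bullet(Q-I)+\|L(Q-I)\|^2\ge0\qquad\text{for all }Q\in SO(n).$$
Substitute $Q=\exp(t\Omega)$ with $\Omega$ skew-symmetric. The terms of first and second order in $t$ give
$$B\bullet\Omega=0,\qquad B\bullet\Omega^2+\|L(\Omega)\|^2\ge0 .$$
The first relation says that $B$ is symmetric and that $L(\Omega)\in y^\perp$. Replacing $L(Z)$ by $L(PZP^T)$ for a suitable orthogonal $P$, we may assume $B=\operatorname{diag}(b_1,\dots,b_n)$ with $b_1\ge\dots\ge b_n$. The second relation becomes
$$\|L(\Omega)\|^2\ge\sum_{i<j}(b_i+b_j)\Omega_{ij}^2 .\tag{2.1}$$

Thus $L$ is injective on the space of skew-symmetric matrices supported on the pairs with $b_i+b_j>0$. It maps this space into $y^\perp$, which has dimension $n-2$. By Lemma 2.1, $n\in\{3,5\}$ and $b_1,\dots,b_d>0$, where $d=(n+1)/2$. We exclude these two cases by a degree argument.

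Let $H=\{R\oplus I_{n-d}:R\in SO(d)\}$. In both cases $\dim H=\binom d2=n-2$. By (2.1), $L$ maps the tangent space of $H$ at $I$ isomorphically onto $y^\perp$. Let $\Pi$ be the orthogonal projection onto $y^\perp$. By the inverse function theorem, $\Pi\circ L$ is injective on an open neighbourhood $N$ of $I$ in $H$. Moreover,
$$y^Tx-y^TL(Q)=\sum_{i=1}^d b_i(1-Q_{ii})>0\qquad\text{for }Q\in H\setminus\{I\}.$$
By compactness there is $\varepsilon\in(0,1)$ such that
$$y^TL(Q)<y^Tx-\varepsilon\|y\|^2\qquad\text{for }Q\in H\setminus N.\tag{2.2}$$

The point $z'=x-\varepsilon y$ is closer to $z$ than $x$ is, so $z'\notin K$. Hence
$$\psi:SO(n)\to S^{n-2},\qquad\psi(Q)=\frac{L(Q)-z'}{\|L(Q)-z'\|}$$
is a smooth map. Suppose $Q\in H$ and $\psi(Q)=y/\|y\|$. Then $y^TL(Q)>y^Tz'$, so $Q\in N$ by (2.2). Also $\Pi L(Q)=\Pi x$, so $Q=I$. Conversely $\psi(I)=y/\|y\|$, and the derivative of $\psi|_H$ at $I$ is the isomorphism $\Omega\mapsto L(\Omega)/(\varepsilon\|y\|)$. Therefore $\psi|_H$ has degree $\pm1$.

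If $n=3$, then $\psi|_H$ is a map of circles of degree $\pm1$ which factors through $SO(3)$. This is impossible because $\pi_1(SO(3))$ is finite.

If $n=5$, precede $\psi|_H$ by the double covering $S^3\to SO(3)\cong H$. We obtain a map $S^3\to S^3$ of degree $\pm2$ which factors through $SO(5)$. It is homotopic to the map $u\mapsto u^{\pm2}$ of the unit quaternions. Addition in the homotopy groups of a topological group is induced by the pointwise product, so this map acts on $\pi_6(S^3)$ as multiplication by $\pm2$. Since $\pi_6(S^3)=\mathbb Z/12$ [12], the action is nonzero. But $\pi_6(SO(5))=\pi_6(Sp(2))=0$ [9], a contradiction. $\square$

**Theorem 2.1**

Let $n\ge2$ and $\ell\ge1$. The set $L(SO(n))$ is star-shaped about the origin for every linear map $L:\mathbb R^{n\times n}\to\mathbb R^\ell$ if and only if $\ell\le n-1$.

*Proof.* If $\ell\ge n$, let $L(Q)$ be the first column of $Q$, padded with zeros. The image is a sphere, which is not star-shaped about any point.

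If $\ell\le n-1$, we may append zero coordinates and assume $\ell=n-1$. Let $w\in K=L(SO(n))$, and put $\delta(t)=\operatorname{dist}(tw,K)$. This function is continuous and $\delta(1)=0$. Suppose that $\delta(t_0)>0$ for some $t_0\in[0,1)$. Let $t_1$ be the smallest $t>t_0$ with $\delta(t)=\delta(t_0)/2$. Then $\delta(t)>\delta(t_1)>0$ on $[t_0,t_1)$.

Put $z=t_1w$, and let $x\in K$ be nearest to $z$. Proposition 2.1 gives
$$t_1(z-x)^Tw=\|z-x\|^2+(z-x)^Tx>0 .$$
So $\|tw-x\|^2$ has positive derivative at $t_1$. For $t$ slightly below $t_1$ we get $\delta(t)\le\|tw-x\|<\delta(t_1)$, a contradiction. $\square$

In particular, every linear subspace of $\mathbb R^{n\times n}$ of codimension less than $n$ contains a rotation.

## 3. Semidefinite relaxation of the slice-constrained problem and tightness results

For a matrix $X\in\mathbb R^{n_1\times r}$, a tensor $\mathcal X$, and a QM function $\varphi$ with data $(A,B,c)$, put
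$$W(X)=\begin{pmatrix}XX^T&X\\X^T&I_r\end{pmatrix},\qquad U(\mathcal X)=\frac1q\sum_{l=1}^qW(X^l),\qquad M_\varphi=\begin{pmatrix}A&B\\B^T&\frac crI_r\end{pmatrix}.$$
Then $\varphi(X)=M_\varphi\bullet W(X)$. Let $\mathbb U$ be the set of positive semidefinite matrices of order $n_1+r$ with lower right block $I_r$. The SDP relaxation of (P) is
$$
\begin{aligned}
\text{(R)}\qquad\min\quad&M_{\varphi_0}\bullet U\\
\text{s.t.}\quad&M_{\varphi_p}\bullet U\le0,\quad p=1,\dots,m,\\
&M_{g_j}\bullet U\le0,\quad j=1,\dots,k,\qquad U\in\mathbb U .
\end{aligned}
$$
If $\mathcal X$ is feasible for (P), then $U(\mathcal X)$ is feasible for (R) with the same objective value. Hence $v_{\min}(\mathrm R)\le v_{\min}(\mathrm P)$.

The relaxation in [13] has one block $U^l\in\mathbb U$ for each slice, and one could impose the slice constraints on every block. The result is equivalent to (R): average the blocks in one direction, and take them equal in the other.

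By the Schur complement, every $U\in\mathbb U$ can be written as
$$U=W(\bar X)+(\Sigma\oplus0),\qquad\Sigma\succeq0,\qquad\operatorname{rank}U=r+\operatorname{rank}\Sigma .\tag{3.1}$$

**Property 3.1**

A matrix $U\in\mathbb U$ equals $U(\mathcal X)$ for some tensor $\mathcal X$ if and only if $\operatorname{rank}U\le rq$.

*Proof.* Each $W(X^l)$ has rank $r$, which gives necessity. Conversely, if $\operatorname{rank}U\le rq$, then in (3.1) we can write $\Sigma=\sum_{a=1}^{q-1}F_aF_a^T$ with $F_a\in\mathbb R^{n_1\times r}$. Let $s^1,\dots,s^{q-1}$ be an orthonormal basis of the vectors in $\mathbb R^q$ with coordinate sum zero. The slices
$$X^l=\bar X+\sqrt q\sum_{a=1}^{q-1}s^a_lF_a$$
have mean $\bar X$, and the mean of $X^l(X^l)^T$ is $\bar X\bar X^T+\Sigma$. $\square$

If $U$ is feasible for (R), this tensor satisfies the slice constraints on average. To satisfy them on each slice, we change two slices at a time, as Sturm and Zhang [11] do with two vectors in their rank-one decomposition. Theorem 2.1 lets us control $r-1$ functions at once. Write $g=(g_1,\dots,g_k)^T$.

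**Proposition 3.1**

Let $k\le r-1$, $X,Y\in\mathbb R^{n_1\times r}$ and $t\in[0,1]$. There are $X',Y'\in\mathbb R^{n_1\times r}$ such that
$$W(X')+W(Y')=W(X)+W(Y),\qquad g(X')-g(Y')=t\,\big(g(X)-g(Y)\big).$$

*Proof.* We may assume $k\ge1$, so $r\ge2$. Put $C=(X+Y)/2$ and $D=(X-Y)/2$. For $Q\in SO(r)$, the sum
$$W(C+DQ)+W(C-DQ)=2W(C)+2(DD^T\oplus0)$$
does not depend on $Q$. If $g_j$ has data $(A_j,B_j,c_j)$, then
$$g_j(C+DQ)-g_j(C-DQ)=4(A_jC+B_j)\bullet(DQ).$$
The right-hand sides define a linear map $L:\mathbb R^{r\times r}\to\mathbb R^k$ with $L(I)=g(X)-g(Y)$. By Theorem 2.1, $L(Q)=tL(I)$ for some $Q\in SO(r)$. Take $X'=C+DQ$ and $Y'=C-DQ$. $\square$

**Theorem 3.1**

Let $k\le r-1$, let $\mathcal X$ be any tensor, and put $\bar g=\frac1q\sum_lg(X^l)$. For every $t\in[0,1]$ there is a tensor $\mathcal Y$ of the same size such that
$$U(\mathcal Y)=U(\mathcal X),\qquad g(Y^l)=t\,g(X^l)+(1-t)\bar g,\quad l=1,\dots,q .$$

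*Proof.* Assume $k\ge1$ and $q\ge2$, as otherwise there is nothing to prove. Let $\mathbb V\subset\mathbb R^{k\times q}$ consist of the matrices $(g(Y^1),\dots,g(Y^q))$ with $U(\mathcal Y)=U(\mathcal X)$. This condition is closed and fixes $\sum_l\|Y^l\|^2$, so $\mathbb V$ is compact.

For $a<b$, put $E_{ab}=(e_a-e_b)(e_a-e_b)^T$. Right multiplication by $\exp(-sE_{ab})$ scales the difference of columns $a$ and $b$ by $e^{-2s}$. It preserves their sum and all other columns. By Proposition 3.1 it maps $\mathbb V$ into itself for $s\ge0$.

Since $\mathbb V$ is closed, the Lie product formula shows that the same holds for
$$\exp\Big(-s\sum_{a<b}E_{ab}\Big)=e^{-qs}I+(1-e^{-qs})\frac1qJ,$$
where $J$ is the all-ones matrix. This proves the claim for $t=e^{-qs}\in(0,1]$. The case $t=0$ follows by closedness. $\square$

With $t=0$, Theorem 3.1 says that imposing up to $r-1$ constraints on every slice gives the same optimal value as imposing them on average. This holds for every $m$, whether or not (R) is tight.

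We also use the standard rank bound.

**Lemma 3.1**

[10] A solvable SDP in one positive semidefinite matrix, with $N$ scalar linear equality or inequality constraints, has an optimal solution whose rank $\rho$ satisfies $\binom{\rho+1}2\le N$.

**Theorem 3.2**

Suppose that $(k,m)$ satisfies (1.1) and that (R) is solvable. Then (P) is solvable and $v_{\min}(\mathrm P)=v_{\min}(\mathrm R)$.

*Proof.* Counting the equations that fix the lower right block, (R) has $N=k+m+\binom{r+1}2$ constraints.

If $(k,m)=(r,0)$, then $N<\binom{r+2}2$. By Lemma 3.1 and (3.1), (R) has an optimal solution of the form $W(\bar X)$. The tensor with all slices equal to $\bar X$ is feasible and attains $v_{\min}(\mathrm R)$.

If $k\le r-1$ and $k+m\le\tau$, then $N<\binom{rq+2}2$. So (R) has an optimal solution $U$ of rank at most $rq$. Property 3.1 and Theorem 3.1 with $t=0$ give a tensor $\mathcal Y$ such that
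$$U(\mathcal Y)=U,\qquad g_j(Y^l)=M_{g_j}\bullet U\le0\quad\text{for all }j,l .$$
This tensor is feasible for (P) and attains $v_{\min}(\mathrm R)$. $\square$

The same proof applies if some of the constraints are equalities.

## 4. Examples showing that the bounds cannot be improved

All our examples come from one construction, in which the value of the relaxation can be attained only by making every constraint active.

**Proposition 4.1**

Let $N\ge1$, $0\le k\le N$ and $U^*\in\mathbb U$. Let $h_1,\dots,h_N$ be QM functions with $M_{h_i}\bullet U^*=0$, where $h_1(X)=\|X\|^2-\gamma$ and $\gamma>0$. Suppose that no tensor satisfies
$$h_i(X^l)=0\quad(i\le k,\ 1\le l\le q),\qquad\sum_{l=1}^qh_i(X^l)=0\quad(i>k).\tag{4.1}$$
Then there is an instance with $k$ slice constraints and $N-k$ coupling constraints, all strictly convex and negative at $0$, such that (P) and (R) are solvable and $v_{\min}(\mathrm P)>v_{\min}(\mathrm R)$.

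*Proof.* Put $\tilde h_1=h_1$ and $\tilde h_i=h_1+\varepsilon h_i$ for $i\ge2$. For small $\varepsilon>0$, these functions are strictly convex and negative at $0$. Use the first $k$ as slice constraints and the others as coupling constraints, and set $\varphi_0=-\sum_i\tilde h_i$.

The objective of (R) is nonnegative on its feasible set and vanishes at the feasible point $U^*$. So (R) is solvable with value $0$.

The feasible set of (P) contains $0$, and it is compact because $\sum_l\|X^l\|^2\le q\gamma$ on it. So (P) is solvable. A feasible tensor with objective value $0$ would make every inequality of (P) an equality, and would therefore satisfy (4.1). Hence $v_{\min}(\mathrm P)>0$. $\square$

**Theorem 4.1**

Let $n_2,n_3\ge1$ and $k,m\ge0$, and suppose that (1.1) fails. Then, for some $n_1$, there is an instance of (P) with $k$ slice constraints and $m$ coupling constraints such that:

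1. all constraint functions are strictly convex and negative at $0$;
2. (P) and (R) are solvable, and $v_{\min}(\mathrm P)>v_{\min}(\mathrm R)$.

If $k\ge n_2$, one may take $n_1=1$.

*Proof.* Repeating a constraint, or adding a slice constraint again as a coupling constraint, changes neither feasible set. It is therefore enough to treat three cases. In each we apply Proposition 4.1, with $U^*$ specified through (3.1).

*Case 1: $k=r+1$ and $m=0$.* Take $n_1=1$, so that a slice is a row vector $x=(x_1,\dots,x_r)$. Let $\bar X=0$ and $\Sigma=1$, and put
$$h_1=\|x\|^2-1,\qquad h_{1+i}=x_i\quad(1\le i\le r).$$
These functions have no common zero, so (4.1) has no solution.

*Case 2: $k=r$ and $m=1$.* Take $n_1=1$, $\theta=1/(2q)$, $\bar X=\theta e_r^T$ and $\Sigma=1-\theta^2$. Put
$$h_1=\|x\|^2-1,\qquad h_{1+i}=x_i\quad(1\le i<r),\qquad h_{r+1}=x_r-\theta .$$
The slice equations in (4.1) force every slice to be $\pm e_r^T$. The last coordinates of the slices then sum to an integer, whereas the coupling equation requires the sum $q\theta=1/2$.

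*Case 3: $k\le r-1$ and $k+m=\tau+1$.* Note that $\tau\ge r$, so $m\ge1$. Take $n_1=r(q-1)+1$, $\bar X=0$ and $\Sigma=I_{n_1}$, so that $U^*=I_{rq+1}$. Let $h_1=\|X\|^2-n_1$. Let the other functions be the entries of $X$ and the entries $(XX^T-I)_{ij}$ with $i\le j$ and $(i,j)\ne(1,1)$. The total number of functions is
$$n_1r+\binom{n_1+1}2=\binom{rq+2}2-\binom{r+1}2=\tau+1 .$$
A solution of (4.1) would satisfy $U(\mathcal X)=I_{rq+1}$, contrary to Property 3.1. $\square$

Theorems 3.2 and 4.1 together prove the characterization (1.1).

Case 2 also shows that Theorem 3.1 fails for $k=r$ whenever $q\ge2$. There $U^*$ has rank $r+1\le rq$, so it comes from a tensor. No such tensor has $h_1,\dots,h_r$ constant across its slices.

## 5. A class of problems with arbitrarily many coupling constraints

Theorem 4.2 of [13] removes the bound on $m$ for homogeneous QTTP problems under the following condition of Kim and Kojima.

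**Definition 5.1**

[5] A family of symmetric matrices of order $n_1$ is *uniformly almost OD-nonpositive* if some $\sigma\in\{-1,1\}^{n_1}$ satisfies $\sigma_i\sigma_jA_{ij}\le0$ for every member $A$ and all $i\ne j$.

With at least two slices, that theorem extends to arbitrary linear terms and $n_2-1$ slice constraints.

**Theorem 5.1**

Let $n_3\ge2$ and $k\le n_2-1$, and let $m$ be arbitrary. Suppose that the matrices of the quadratic parts of $\varphi_0,\dots,\varphi_m,g_1,\dots,g_k$ are uniformly almost OD-nonpositive. Then $v_{\min}(\mathrm P)=v_{\min}(\mathrm R)$, and (P) is solvable whenever (R) is. The conclusion can fail if $k=n_2$, and it can fail if $n_3=1$.

*Proof.* Write a feasible point $U$ of (R) as in (3.1), and put $v_i=\sigma_i\sqrt{\Sigma_{ii}}$. For each matrix $A$ of the family and $i\ne j$,
$$A_{ij}v_iv_j=-|A_{ij}|\sqrt{\Sigma_{ii}\Sigma_{jj}}\le A_{ij}\Sigma_{ij}.$$
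The diagonal terms agree, so $A\bullet vv^T\le A\bullet\Sigma$. Hence $U'=W(\bar X)+(vv^T\oplus0)$ is feasible for (R), and its objective value is at most that of $U$.

Its rank is at most $r+1\le rq$. Property 3.1 and Theorem 3.1 give a tensor $\mathcal Y$ which is feasible for (P) and has $U(\mathcal Y)=U'$. This proves the positive assertions.

The sign condition is vacuous when $n_1=1$. Thus Case 2 in the proof of Theorem 4.1 is a counterexample for $k=n_2$, and Case 3 with $q=1$ is a counterexample for $n_3=1$. $\square$

We remark that Theorem 3.1 is an existence statement, and we give no complexity bound for finding the tensor. Also, the examples of Section 4 use linear terms, so they do not determine the exact range of $(k,m)$ for homogeneous problems.
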